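\documentclass[final,leqno]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\K}{\mathbf{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eop}{\begin{flushright}$\Box$\end{flushright}}

\title{Convex kernel learning can capture two modes of a linear system, but not three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether the real poles of a linear time invariant system can be read off the mixing measure selected by convex kernel learning, when one kernel is attached to each decay rate in a compact interval. For piecewise constant inputs that start from rest with a nonzero step, and any odd number $\ell\geq5$ of equispaced output samples, we construct a family of stable kernels that captures two modes. With exact data and in the interpolation limit, the optimal measure of every system with one or two simple poles in the interval is supported exactly on the poles, whatever their distance and the signs of the residues. We then prove that the number two cannot be raised. Take any bounded input, any finite set of samples, and any family whose kernel matrices depend continuously on the decay rate. If the family identifies all first order systems, then there is a third order system for which every optimal measure keeps mass away from the poles, even as noise and regularization tend to zero.
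\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Kernel learning and the modes of a linear system}{Kernel learning and the modes of a linear system}

\section{Introduction}

Kernel based estimators of impulse responses \cite{Pillonetto10,Chen12} depend on a decay rate that has to be inferred from the data. Dinuzzo \cite{Dinuzzo12} proposed to attach a stable kernel to every decay rate and to optimize over mixtures of these kernels, with the aim of capturing the different modes of the system. By the theory of \cite{Argyriou05}, some optimal mixing measure has at most $\ell+1$ atoms, where $\ell$ is the number of measurements. In the experiment of \cite{Dinuzzo12} much more happens: only two weights are nonzero, and they reflect the two time scales of the system. Mixtures of kernels tuned by marginal likelihood were later used for structure detection in \cite{Chen14}. It is natural to hope that, for a well designed family, the bound $\ell+1$ could be replaced by the statement that the atoms are the poles.

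The answer is known for kernels of rank one. Kernel learning is then a form of atomic norm minimization, which was applied to system identification in \cite{Shah12}. Methods of this type recover components that are well separated \cite{Candes14}, or that have the same sign \cite{DeCastro12,Schiebinger15}. They fail on two close components of opposite sign \cite{Tang15,Duval15,Xu17}, see also \cite{DaCosta18}. For kernels of higher rank, the problem is a continuous version of the group Lasso with overlaps \cite{Bach08,Obozinski11}, and those lower bounds do not apply. Groups of size two are used in \cite{Poon23} to correct grid errors, still under a separation condition. Other approaches to close components leave the framework of a fixed family, either by penalizing a Hankel nuclear norm \cite{Xu17} or by adapting the penalty to the data \cite{Yang14}.

In this paper, we determine how many modes a fixed continuous family of kernels can capture without conditions on separation or signs. The exponential and TC families of \cite{Dinuzzo12} capture at most one (Lemma \ref{LEM01}). For piecewise constant inputs and an odd number $\ell\geq5$ of equispaced samples, we construct a family of intermediate rank that captures two (Theorem \ref{THM01}). Hence the known obstruction for two components can be removed by kernel design. Our main result is that the obstruction for three cannot: no continuous family captures three modes, for any bounded input and any finite number of samples (Theorem \ref{THM02}). We are not aware of an earlier lower bound that covers all such families.

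Two of our tools are borrowed. The dual certificate in Theorem \ref{THM01} is built on the sign matrix familiar from nuclear norm minimization \cite{Recht10}, and it locates the poles through a subspace distance, as MUSIC does \cite{Schmidt86}. The connectedness argument in Lemma \ref{LEM02} is of the kind used for pairs of quadratic forms, see e.g. \cite{Yuan90}.

\section{Kernel learning for LTI system identification}

We fix a bounded input $u$ and instants $t_1,\ldots,t_\ell$. A causal impulse response $h$ produces the measurements
\[
y_i=(h\ast u)(t_i)=\int_0^\infty u(t_i-s)h(s)\,ds,\qquad i=1,\ldots,\ell,
\]
where the integral becomes a sum in discrete time. We assume that these $\ell$ functionals are linearly independent. Otherwise, one replaces $\R^\ell$ with the range of the measurement map.

Let $\Omega\subset(0,+\infty)$ be a compact interval of positive length, and let $H$ be the Heaviside function. We consider the systems
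\begin{equation}\label{EQ01}
h(t)=H(t)\sum_{j=1}^r a_je^{-\omega_jt},\qquad a_j\neq0,\quad \omega_j\in\Omega \textrm{ distinct},
\end{equation}
and, with a slight abuse of language, call the rates $\omega_j$ their poles. The exact data are $y=\sum_ja_j\phi(\omega_j)$, where $\phi(\omega)\in\R^\ell$ is the vector of measurements of $H(t)e^{-\omega t}$. The map $\phi$ is real analytic. By uniqueness of the Laplace transform, for every $g\neq0$ the function $g^T\phi$ has only isolated zeros. In particular, the values of $\phi$ on any interval span $\R^\ell$.

\subsection{Optimal measures}

A \emph{family} is a collection of positive semidefinite kernels $K_\omega$, $\omega\in\Omega$, whose $\ell\times\ell$ kernel matrices
\[
(\K_\omega)_{ij}=\int_0^\infty\!\!\int_0^\infty u(t_i-s_1)u(t_j-s_2)K_\omega(s_1,s_2)\,ds_1ds_2
\]
are well defined and continuous in $\omega$. We write $\V_\omega$ for the range of $\K_\omega$. A probability measure $\mu\in\mathcal{P}(\Omega)$ defines a mixed kernel, with RKHS $\mathcal{H}_\mu$ and matrix $\K_\mu=\int\K_\omega\,d\mu(\omega)$. With the square loss, the problem proposed in \cite{Dinuzzo12} reads
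\[
\min_{\mu\in\mathcal{P}(\Omega)}\ \min_{h\in\mathcal{H}_\mu}\left(\sum_{i=1}^\ell\big(y_i-(h\ast u)(t_i)\big)^2+\lambda\|h\|^2_{\mathcal{H}_\mu}\right).
\]
The inner minimum equals $\lambda F^\lambda_\mu(y)$, where
\begin{equation}\label{EQ02}
F^\lambda_\mu(y)=\sup_{g\in\R^\ell}\left(2g^Ty-g^T(\K_\mu+\lambda I)g\right).
\end{equation}
This formula also makes sense for $\lambda=0$. The value $F_\mu(y):=F^0_\mu(y)$ is the least squared norm of a function in $\mathcal{H}_\mu$ that reproduces the data. It is a nonnegative quadratic form on the range of $\K_\mu$, with bilinear form denoted by $F_\mu(y,z)$, and it is $+\infty$ outside that range. We set
\[
F_\omega=F_{\delta_\omega},\qquad F_*(y)=\min_\mu F_\mu(y),\qquad \rho(\omega)=F_*(\phi(\omega)).
\]
A measure is \emph{optimal} for $y$ if it minimizes $F^\lambda_\mu(y)$. Unless $\lambda$ is mentioned, we mean $\lambda=0$.

The set $\mathcal{P}(\Omega)$ is compact in the weak topology. By (\ref{EQ02}), $F^\lambda_\mu(y)$ is jointly convex and lower semicontinuous in $(\lambda,\mu,y)$, so optimal measures exist. Convexity and homogeneity give
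\begin{equation}\label{EQ03}
F_{(1-\eta)\mu+\eta\nu}(y+z)\leq\frac{F_\mu(y)}{1-\eta}+\frac{F_\nu(z)}{\eta},\qquad 0<\eta<1.
\end{equation}

\subsection{Capturing the modes}

We say that a family \emph{captures $n$ modes} if, for every system (\ref{EQ01}) with $1\leq r\leq n$, every measure that is optimal for the exact data has support $\{\omega_1,\ldots,\omega_r\}$. Such a family satisfies the following condition on every interval $J\subset\Omega$.

\medskip
\noindent (U) For each $\omega\in J$, the only optimal measure for $\phi(\omega)$ is $\delta_\omega$.
\medskip

Under (U), we have $\phi(\omega)\in\V_\omega$ for $\omega\in J$, since otherwise every measure would have infinite cost and be optimal. Hence there is a finitely supported $\mu_0$ with $\K_{\mu_0}$ nonsingular. The convex function $F_*$ is then finite, and thus locally Lipschitz. It follows that optimality passes to the limit. Indeed, if $\lambda_k\to0$, $y_k\to y$ and $\mu_k\to\mu$, with $\mu_k$ optimal for $(\lambda_k,y_k)$, then
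\begin{equation}\label{EQ04}
F_\mu(y)\leq\liminf_kF^{\lambda_k}_{\mu_k}(y_k)\leq\lim_kF_*(y_k)=F_*(y).
\end{equation}

The next Lemma rules out the two extreme choices of rank. Case (ii) is the known obstruction of \cite{Tang15,Duval15,Xu17}, restated in our setting.

\begin{lem}\label{LEM01}
A family does not capture two modes if {\rm(i)} some $\K_\omega$ is nonsingular, or {\rm(ii)} $\ell\geq2$ and every $\K_\omega$ has rank at most one.
\end{lem}

Case (ii) contains the exponential kernels $H(s_1)H(s_2)e^{-\omega(s_1+s_2)}$. Case (i) contains the TC kernels $H(s_1)H(s_2)e^{-\omega\max\{s_1,s_2\}}$, for which
\[
g^T\K_\omega g=\int_0^\infty\omega e^{-\omega t}\Big(\int_0^t\sum_ig_iu(t_i-s)\,ds\Big)^2dt>0,\qquad g\neq0.
\]

\section{Kernels that capture two modes}

In this section, time is continuous, $t_i=iT$ for some $T>0$, and $\ell=2m-1$ with $m\geq3$. The input vanishes for $t<0$, is constant on each interval $[kT,(k+1)T)$, and satisfies $u(0)\neq0$. Then $y=U\bar y$, where $U$ is an invertible triangular matrix and
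\[
\bar y_k=\int_{kT}^{(k+1)T}h(t)\,dt,\qquad k=0,\ldots,2m-2.
\]
For a single exponential, $\bar y$ is the vector $\bar\phi(\omega)$ with entries $z^k(1-z)/\omega$, where $z=e^{-\omega T}$.

\subsection{Construction}

For $\beta>0$, let
\[
v(z)=(1,z,\beta z^2,\ldots,\beta z^{m-1})^T,\qquad w(\omega)=v(z)/|v(z)|.
\]
The map $G\mapsto v^TGv$ sends the symmetric $m\times m$ matrices onto the polynomials of degree at most $2m-2$. Let $\mathcal{R}$ be a complement of its null space. Each $g\in\R^\ell$ then determines a unique $G(g)\in\mathcal{R}$ with $v(z)^TG(g)v(z)=\sum_{k=0}^{2m-2}g_kz^k$. We define positive semidefinite matrices $\bar\K_\omega$ by
\begin{equation}\label{EQ05}
g^T\bar\K_\omega g=|G(g)w(\omega)|^2.
\end{equation}
A symmetric matrix is said to be \emph{carried by} a subspace if its range lies in that subspace. We show in the appendix that $\beta$ and $\mathcal{R}$ can be chosen with the following completion property, where $\|\cdot\|$ is the operator norm.

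\medskip
\noindent (P) Let $S=\mathrm{span}\{w(\omega_1),w(\omega_2)\}$ with $\omega_1\neq\omega_2$. For every symmetric $G_0$ carried by $S$, there is a symmetric $\Gamma$ carried by $S^\perp$ such that $G_0+\Gamma\in\mathcal{R}$ and $\|\Gamma\|\leq\|G_0\|/2$.
\medskip

To obtain kernels, let $\chi$ be a vector of $\ell$ smooth functions, the $k$-th of which is supported in $(kT,(k+1)T)$ and has unit integral. Set
\begin{align}
\psi_\omega(t)&=\chi(t)+\left(H(t)e^{-\omega t}-\chi(t)^T\bar\phi(\omega)\right)\frac{\bar\phi(\omega)}{|\bar\phi(\omega)|^2},\nonumber\\
K_\omega(s_1,s_2)&=\psi_\omega(s_1)^T\bar\K_\omega\psi_\omega(s_2).\label{EQ06}
\end{align}
The integrals of $\psi_\omega$ over the $\ell$ sampling intervals are the coordinate vectors, so $\K_\omega=U\bar\K_\omega U^T$. The kernels (\ref{EQ06}) have rank at most $m$ and do not depend on the input. Their spaces consist of causal integrable functions, so the kernels are BIBO stable.

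\begin{thm}\label{THM01}
Let the input and the sampling be as above, and choose $\beta$ and $\mathcal{R}$ so that {\rm(P)} holds, which is always possible. Let $y$ be the exact data of a system {\rm(\ref{EQ01})} with $r\in\{1,2\}$. For the family {\rm(\ref{EQ06})}, the following statements hold.

{\rm(a)} The optimal measure for $y$ is unique and equals
\[
\mu^*=\frac{\sum_j|b_j|\delta_{\omega_j}}{\sum_j|b_j|},\qquad b_j=a_j\frac{1-z_j}{\omega_j}|v(z_j)|^2,\quad z_j=e^{-\omega_jT}.
\]
In particular, the family captures two modes.

{\rm(b)} If $\lambda>0$ and $\mu$ is optimal for the noisy data $y+\epsilon$, then
\[
\int_\Omega\prod_{j=1}^r(\omega-\omega_j)^2\,d\mu(\omega)\leq C\left(\lambda+\frac{|\epsilon|^2}{\lambda|y|^2}\right),
\]
where $C$ does not depend on the poles, the residues, $\epsilon$, or $\lambda$.
\end{thm}

The construction works because the ranges $\V_\omega$ overlap. Two modes of opposite sign can then cancel each other inside the intersection of their ranges, without recourse to a third kernel.

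\subsection{Illustrative example}

For five samples, take $\beta=1/8$ and $\mathcal{R}=\{G:G_{33}=G_{13}\}$. This gives
\[
G(g)=\begin{pmatrix}g_0&g_1/2&64g_4\\ g_1/2&g_2-16g_4&4g_3\\ 64g_4&4g_3&64g_4\end{pmatrix}.
\]
We check (P) for $\|G_0\|=1$. The unit normal $n$ to $S$ is proportional to $(\beta z_1z_2,-\beta(z_1+z_2),1)^T$, so $1-n_3^2\leq5\beta^2$. Therefore $|(G_0)_{13}|\leq\sqrt5\beta$ and $|(G_0)_{33}|\leq5\beta^2$. The matrix $G_0+\gamma nn^T$ belongs to $\mathcal{R}$ for
\[
\gamma=\frac{(G_0)_{13}-(G_0)_{33}}{n_3^2(1-\beta z_1z_2)},\qquad|\gamma|\leq\frac{\sqrt5\beta+5\beta^2}{(1-5\beta^2)(1-\beta)}<\frac12.
\]
Now consider $h(t)=H(t)(e^{-\omega_1t}-e^{-\omega_2t})$. The optimal measure has exactly the two atoms $\omega_1$ and $\omega_2$, and both weights tend to $1/2$ as the poles merge. With exponential kernels, the same system produces spurious atoms as soon as the poles are close enough, see the proof of Lemma \ref{LEM01}.

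\section{No family of kernels captures three modes}

We return to an arbitrary bounded input, arbitrary instants $t_1,\ldots,t_\ell$, and an arbitrary family.

\begin{thm}\label{THM02}
Let $J\subset\Omega$ be an open interval on which {\rm(U)} holds. Then there are $\varepsilon>0$ and a system {\rm(\ref{EQ01})} with three poles in $J$ and exact data $y$, with the following property. Whenever $0\leq\lambda\leq\varepsilon$ and $|\tilde y-y|\leq\varepsilon$, every measure $\mu$ that is optimal for $(\lambda,\tilde y)$ satisfies
\[
\mu\left(\left\{\omega\in\Omega:\min_j|\omega-\omega_j|\geq\varepsilon\right\}\right)\geq\varepsilon.
\]
In particular, no family captures three modes.
\end{thm}

Since small changes of the system are small changes of $y$, the failure occurs on an open set of third order systems. It consists in the appearance of spurious modes, so it remains even if we allow the method to miss some of the true ones. The proof uses only that $\phi$ is analytic and spans $\R^\ell$. It therefore applies to other analytic dictionaries as well, such as trigonometric ones with real amplitudes.

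The rest of this section describes the proof, which is by contradiction.

\subsection{Letting poles collide}

For $x\neq\xi$ in $J$ and $0\leq\tau\leq1$, write
\[
F^{x\xi}_\tau=F_{(1-\tau)\delta_x+\tau\delta_\xi},\qquad\mathcal{L}(x,\xi)=\mathrm{span}\{\phi(x),\phi'(x),\phi(\xi)\}.
\]
If Theorem \ref{THM02} were false, letting three or two poles collide would give the following properties.

\medskip
\noindent (C1) For $x\in J$, the measure $\delta_x$ is optimal for every $y\in\mathrm{span}\{\phi(x),\phi'(x),\phi''(x)\}$.

\smallskip
\noindent (C2) For $x\neq\xi$ in $J$, every $y\in\mathcal{L}(x,\xi)$ has an optimal measure concentrated on $\{x,\xi\}$.
\medskip

In the remaining lemmas, we assume (U), (C1) and (C2). All three are inherited by subintervals of $J$. In (C2), the weights depend on $y$. Because the costs are quadratic forms, a single choice of weights is enough to beat any given competitor.

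\begin{lem}\label{LEM02}
For every $\mu\in\mathcal{P}(\Omega)$ and $x\neq\xi$ in $J$, there is $\tau\in[0,1]$ such that $F^{x\xi}_\tau(y)\leq F_\mu(y)$ for all $y\in\mathcal{L}(x,\xi)$.
\end{lem}

The rank of a continuous family may jump, but locally only two situations need to be examined.

\begin{lem}\label{LEM03}
After replacing $J$ with a smaller open interval, one of the following holds:

{\rm(a)} there is $M\geq1$ such that $M^{-1}I\preceq\K_\omega\preceq MI$ for all $\omega\in J$;

{\rm(b)} $\phi(x)\notin\V_\xi$ for all $x\neq\xi$ in $J$.
\end{lem}

\subsection{Nonsingular kernel matrices}

In the first situation, Lemma \ref{LEM02} forces the cost $F_x(\phi(\xi))$ to be independent of $x$. The family then cannot even tell first order systems apart.

\begin{lem}\label{LEM04}
Alternative {\rm(a)} is impossible.
\end{lem}

\subsection{Singular kernel matrices}

In the second situation, we study the trade-off between the costs of two modes. For $x\in J$ and $p>\rho(x)$, define
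\[
\Phi_{x,p}(y)=\min\left\{F_\mu(y):\mu\in\mathcal{P}(\Omega),\ F_\mu(\phi(x))\leq p\right\}.
\]

\begin{lem}\label{LEM05}
Assume {\rm(b)}, and fix $x\in J$ and $p>\rho(x)$. The function $\Phi_{x,p}$ is finite and locally Lipschitz. For each $\xi\in J\setminus\{x\}$, exactly one measure $\nu=\nu(x,\xi,p)$ concentrated on $\{x,\xi\}$ satisfies $F_\nu(\phi(x))=p$, and both its weights are positive. Moreover:

{\rm(i)} $\Phi_{x,p}(\phi(\xi))=F_\nu(\phi(\xi))$, and $\frac{d}{d\xi}\Phi_{x,p}(\phi(\xi))=2F_\nu(\phi(\xi),\phi'(\xi))$;

{\rm(ii)} $F_{\nu(x,\xi,p)}(\phi'(x))$ does not depend on $\xi$, as long as $\xi$ stays on the same side of $x$.
\end{lem}

Statement (ii) is where the third mode enters. It transfers a bound that is valid for a distant $\xi$ to values of $\xi$ arbitrarily close to $x$. Combined with (i), that bound places $\phi(x)$ in $\V_\xi$.

\begin{lem}\label{LEM06}
Alternative {\rm(b)} is impossible.
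\end{lem}

\section{Summary}

For piecewise constant inputs from rest and an odd number $\ell\geq5$ of equispaced samples, the largest number of modes that a continuous family of kernels can capture is exactly two. No other bounded input or finite sampling allows three. Thus the bound of $\ell+1$ atoms in \cite{Dinuzzo12} can be sharpened to exact recovery of the poles for second order systems, but for higher orders this requires restrictions on the system, such as separation or sign conditions.

The lower bound concerns the learned measure, and not the accuracy of the estimated impulse response. It gives no estimate of $\varepsilon$, which depends on the family and the experiment. It does not cover marginal likelihood tuning, families chosen after seeing the data, or families with several kernels for each decay rate.

\appendix

\section{Proofs}

We follow the order of the statements, except that Theorem \ref{THM02} is proved last. The letter $C$ denotes a constant that may change from line to line.

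\medskip
\textbf{Proof of Lemma \ref{LEM01}:} Suppose that the family captures two modes, so that (U) holds on $\Omega$.

(i) Let $\K_x$ be nonsingular. Put
\[
g=\K_x^{-1}\phi(x),\qquad D_\omega=\K_\omega-\K_x,\qquad d_\omega=D_\omega g,\qquad\langle a,b\rangle=a^T\K_x^{-1}b.
\]
For $\omega\neq x$ we have $d_\omega\neq0$. Otherwise $\K_\omega g=\phi(x)$, so $F_\omega(\phi(x))=g^T\phi(x)=F_x(\phi(x))$, against (U).

Fix $\xi\neq x$. For $s\neq0$, the vector $y_s=\phi(x)+s\phi(\xi)$ has an optimal measure $\mu=(1-\tau)\delta_x+\tau\delta_\xi$ with $0<\tau<1$. By (\ref{EQ04}) and (U), $\tau\to0$ as $s\to0$. Let $g_s=\K_\mu^{-1}y_s$. Differentiating the cost in the direction $\delta_\omega-\mu$ gives $g_s^T\K_\omega g_s\leq g_s^T\K_\mu g_s$ for all $\omega$, with equality necessarily at $x$ and $\xi$. Hence $g_s^TD_\omega g_s\leq0$, with equality at $\omega=\xi$. Letting $s\to0$, and recalling that $\xi$ is arbitrary, we get $g^TD_\omega g=0$ for all $\omega$. Since $g_s-g=\K_\mu^{-1}(s\phi(\xi)-\tau d_\xi)$, it follows that
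\[
\langle d_\omega,s\phi(\xi)-\tau d_\xi\rangle+o(|s|+\tau)\leq0,
\]
with equality at $\omega=\xi$. The equality shows that $\tau/s\to\langle d_\xi,\phi(\xi)\rangle/\langle d_\xi,d_\xi\rangle$. As $\tau>0$ for both signs of $s$, this limit is zero. The inequality, used with both signs of $s$, now gives $\langle d_\omega,\phi(\xi)\rangle=0$. This holds for all $\xi\neq x$, so $d_\omega=0$ for all $\omega$, a contradiction.

(ii) By (U), $\phi(\omega)\neq0$ and $\V_\omega=\R\phi(\omega)$. Fix $x$. For $\xi\neq x$ close to $x$, the vectors $\phi(x)$ and $\phi(\xi)$ are independent, as one sees by taking $g\neq0$ orthogonal to $\phi(x)$. Every measure concentrated on $\{x,\xi\}$ therefore assigns to $\phi(x)-\phi(\xi)$ a cost of at least $\rho(x)>0$. But $F_*(\phi(x)-\phi(\xi))\to0$ as $\xi\to x$, so none of these measures is optimal.
\eop

\textbf{Proof of Theorem \ref{THM01}:}

\emph{Choice of $\beta$ and $\mathcal{R}$.} Let $S_0\subset\R^m$ be the span of the first two coordinate vectors. Let $\mathcal{R}_0$ consist of the symmetric matrices whose lower right $(m-2)\times(m-2)$ block vanishes. This space has dimension $2m-1$, contains the matrices carried by $S_0$, and is a complement of the matrices carried by $S_0^\perp$.

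For $(\mathcal{R},S)$ near $(\mathcal{R}_0,S_0)$, the space $\mathcal{R}$ is still a complement of the matrices carried by $S^\perp$. The linear map $G_0\mapsto\Gamma$ defined by $G_0+\Gamma\in\mathcal{R}$ depends continuously on $(\mathcal{R},S)$, and at $(\mathcal{R}_0,S_0)$ it vanishes on the matrices carried by $S_0$. So there are neighborhoods of $\mathcal{R}_0$ and $S_0$ on which $\|\Gamma\|\leq\|G_0\|/2$ for all $G_0$ carried by $S$.

The plane $S$ in (P) is spanned by $v(z_1)$ and $(v(z_1)-v(z_2))/(z_1-z_2)$. The first two coordinates of these vectors are $(1,z_1)$ and $(0,1)$, and the others are at most $m\beta$. For small $\beta$, all these planes lie in the given neighborhood of $S_0$. Having fixed $\beta$, we choose $\mathcal{R}$ in the given neighborhood of $\mathcal{R}_0$ and complementary to the null space of $G\mapsto v^TGv$. This is possible because the complements of a subspace are dense among the subspaces of their dimension. Thus (P) holds.

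\emph{An identity.} Let $w_j=w(\omega_j)$ and
\[
Y=\sum_jb_jw_jw_j^T,\qquad W=\int ww^Td\mu^*,\qquad N=\mathrm{tr}\,|Y|.
\]
By the definition of $G(\cdot)$, we have $g^T\bar y=\mathrm{tr}(G(g)Y)$ for all $g$. Let $G_0$ be the sign of $Y$, taken to be zero on the null space of $Y$. We claim that
\begin{equation}\label{EQ07}
\tfrac12(G_0W+WG_0)=Y/N.
\end{equation}
If the $b_j$ have the same sign, then $W=|Y|/N$ and the claim is clear. Otherwise, say $b_1>0>b_2$, and put $p_j=|b_j|^{1/2}w_j$. For $\theta\in\R$, define $f_1,f_2$ by
\[
p_1=f_1\cosh\theta+f_2\sinh\theta,\qquad p_2=f_1\sinh\theta+f_2\cosh\theta.
\]
Then $Y=f_1f_1^T-f_2f_2^T$. Choosing $\tanh2\theta=2p_1^Tp_2/(|p_1|^2+|p_2|^2)\in(-1,1)$ makes $f_1$ and $f_2$ orthogonal. Hence $G_0f_1=f_1$, $G_0f_2=-f_2$, and $N=|f_1|^2+|f_2|^2$. Moreover,
\[
p_1p_1^T+p_2p_2^T=(f_1f_1^T+f_2f_2^T)\cosh2\theta+(f_1f_2^T+f_2f_1^T)\sinh2\theta.
\]
This matrix has trace $N\cosh2\theta$, and $W$ is obtained by dividing it by its trace. Its symmetrized product with $G_0$ is $Y\cosh2\theta$. This proves (\ref{EQ07}).

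\emph{The certificate.} Let $S$ be a plane as in (P) that contains the range of $Y$. Choose $\Gamma$ by (P), and $g$ with $G:=G(g)=G_0+\Gamma$. Then $g^T\bar y=N$. Since $\Gamma W=0$, equations (\ref{EQ05}) and (\ref{EQ07}) give
\[
\tilde g^T\bar\K_{\mu^*}g=\mathrm{tr}\left(G(\tilde g)\tfrac12(G_0W+WG_0)\right)=\tilde g^T\bar y/N\qquad\textrm{for all }\tilde g.
\]
Thus $\bar\K_{\mu^*}(Ng)=\bar y$, and $F_{\mu^*}(y)=N^2$.

Let $d(\omega)$ be the distance of $w(\omega)$ from the range of $Y$. Then
\[
|Gw(\omega)|^2=|G_0w(\omega)|^2+|\Gamma w(\omega)|^2\leq1-\tfrac34d(\omega)^2.
\]
There is a vector $n$, bounded independently of the poles, with $n^Tv(z)=\prod_j(z-z_j)$. It is orthogonal to the range of $Y$, so $d(\omega)\geq c\prod_j|\omega-\omega_j|$, with $c>0$ independent of the system. Put $\hat g=U^{-T}g$. For every $\mu$ we obtain
\begin{equation}\label{EQ08}
\Delta(\mu):=1-\hat g^T\K_\mu\hat g\geq\tfrac34c^2\int\prod_j(\omega-\omega_j)^2d\mu(\omega).
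\end{equation}

\emph{Proof of} (a). Inserting $N\hat g$ in (\ref{EQ02}) gives $F_\mu(y)\geq N^2(1+\Delta(\mu))$. So $\mu^*$ is optimal, and every optimal $\mu$ is concentrated on the poles. This settles the case $r=1$.

Let $r=2$. For an optimal $\mu$, the vector $N\hat g$ attains the supremum in (\ref{EQ02}), so $\bar\K_\mu g=\bar y/N$. If this holds for two different measures on $\{\omega_1,\omega_2\}$, it holds for $\delta_{\omega_1}$ by linearity. In that case the matrix
\[
D=\tfrac12(G_0w_1w_1^T+w_1w_1^TG_0)-Y/N
\]
is orthogonal to $\mathcal{R}$ in the trace inner product. It is carried by $S$, so (P) applied to $D$ gives $\mathrm{tr}\,D^2=0$. For residues of equal sign, $D=0$ would mean that $Y$ has rank one. For opposite signs, it would mean that $f_1f_1^T\cosh^2\theta-f_2f_2^T\sinh^2\theta$ is a multiple of $f_1f_1^T-f_2f_2^T$. Both are false.

\emph{Proof of} (b). Splitting the supremum in (\ref{EQ02}) gives $F^\lambda_{\mu^*}(y+\epsilon)\leq N^2+|\epsilon|^2/\lambda$. Inserting $N\hat g$ gives
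\[
F^\lambda_\mu(y+\epsilon)\geq N^2(1+\Delta(\mu))-2N|\hat g||\epsilon|-\lambda N^2|\hat g|^2.
\]
For an optimal $\mu$, it follows that
\[
\Delta(\mu)\leq\left(\sqrt\lambda\,|\hat g|+\frac{|\epsilon|}{\sqrt\lambda\,N}\right)^2.
\]
Here $|\hat g|\leq C$, because $\|G\|\leq1$ and $g\mapsto G(g)$ is linear and injective. Also, $N^2=F_{\mu^*}(y)\geq|y|^2/\max_\omega\|\K_\omega\|$. We conclude by (\ref{EQ08}).
\eop

\textbf{Proof of Lemma \ref{LEM02}:} For $y\in\mathcal{L}(x,\xi)$, let
\[
A(y)=\{\tau\in[0,1]:F^{x\xi}_\tau(y)\leq F_\mu(y)\}.
\]
By (C2), convexity and lower semicontinuity, $A(y)$ is a nonempty compact interval. Compact intervals that meet pairwise have a common point. So suppose that $A(y_0)$ and $A(y_1)$ are disjoint, and take $\sigma\in(0,1)$ strictly between them.

Neither interval is the whole of $[0,1]$, so $F_\mu(y_0)$ and $F_\mu(y_1)$ are finite. The form $F^{x\xi}_\sigma$ is finite on $\V_x+\V_\xi$, which contains $\mathcal{L}(x,\xi)$ by (C1). Hence $B=F^{x\xi}_\sigma-F_\mu$ is a real quadratic form on the span of $y_0$ and $y_1$, and it is positive at both vectors. Replacing $y_1$ with $-y_1$ if necessary, we may assume that $B(y_0,y_1)\geq0$. Then $B(y_s)>0$ for $y_s=(1-s)y_0+sy_1$ and all $s\in[0,1]$, which means that $\sigma\notin A(y_s)$.

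Consider the sets
\[
\{s:A(y_s)\cap[0,\sigma]\neq\emptyset\},\qquad\{s:A(y_s)\cap[\sigma,1]\neq\emptyset\}.
\]
They are nonempty, disjoint, and cover $[0,1]$. They are also closed, because $F_\mu(y_s)$ is continuous in $s$ and $F^{x\xi}_\tau(y_s)$ is lower semicontinuous in $(\tau,s)$. This contradicts the connectedness of $[0,1]$.
\eop

\textbf{Proof of Lemma \ref{LEM03}:} The set where the rank of $\K_\omega$ takes its largest value on $J$ is open, so we may assume that the rank is constant. If it equals $\ell$, then (a) holds on a smaller interval.

Otherwise, the orthogonal projection onto the null space of $\K_\xi$ is nonzero and continuous in $\xi$. On a smaller interval, we can thus choose continuously a vector $g_\xi\neq0$ orthogonal to $\V_\xi$. The function $x\mapsto g_\xi^T\phi(x)$ has a zero of finite order at $x=\xi$. Let $k$ be the least of these orders, attained at $\xi_0$. Then $g_\xi^T\phi^{(i)}(\xi)=0$ for all $\xi$ and all $i<k$, while $g_\xi^T\phi^{(k)}(\zeta)\neq0$ for all $\xi,\zeta$ near $\xi_0$. By Taylor's formula, for $x\neq\xi$ near $\xi_0$ there is $\zeta$ between them such that
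\[
g_\xi^T\phi(x)=g_\xi^T\phi^{(k)}(\zeta)\frac{(x-\xi)^k}{k!}\neq0.
\]
This gives (b).
\eop

\textbf{Proof of Lemma \ref{LEM04}:} Fix $\xi\in J$ and a compact interval $J_1\subset J\setminus\{\xi\}$. All constants below are uniform for $x,x'\in J_1$. Let $t=x'-x$ and $P(\tau)=F^{x\xi}_\tau(\phi(x))$.

The vector $\phi(x)$ is within $C|t|^3$ of its second order Taylor polynomial centered at $x'$. By (C1), $F_{x'}$ and $F_*$ agree at that Taylor polynomial. Both functions are Lipschitz on bounded sets, uniformly in $x'$ by (a). Therefore
\begin{equation}\label{EQ09}
F_{x'}(\phi(x))\leq F_*(\phi(x))+C|t|^3=P(0)+C|t|^3.
\end{equation}

Diagonalizing $\K_x$ and $\K_\xi$ simultaneously, we can write $P(\tau)=\sum_kc_k/(1+\tau s_k)$, with $c_k\geq0$ and $1+s_k\geq M^{-2}$. We have $P'(0)\geq0$ by optimality of $\delta_x$, and $1+\tau s_k\leq M^2(1+s_k)$. Hence
\[
P(\tau)-P(0)=\tau P'(0)+\tau^2\sum_k\frac{c_ks_k^2}{1+\tau s_k}\geq\frac{\tau^2}{M^2}\big(P(1)-P(0)\big).
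\]
The difference $P(1)-P(0)=F_\xi(\phi(x))-F_x(\phi(x))$ is positive by (U) and continuous in $x$, so it is bounded away from zero on $J_1$.

Apply Lemma \ref{LEM02} with $\mu=\delta_{x'}$. The resulting $\tau$ satisfies $P(\tau)\leq F_{x'}(\phi(x))$. By (\ref{EQ09}) and the last estimate, $\tau\leq C|t|^{3/2}$. Using (a), and the same $\tau$ for the vector $\phi(\xi)$, we get
\[
F_x(\phi(\xi))\leq F^{x\xi}_\tau(\phi(\xi))+C\tau\leq F_{x'}(\phi(\xi))+C|x-x'|^{3/2}.
\]
So $x\mapsto F_x(\phi(\xi))$ is constant on $J_1$, and hence on each side of $\xi$. By continuity, it equals $F_\xi(\phi(\xi))$. Every $\delta_x$ with $x\in J$ is then optimal for $\phi(\xi)$, against (U).
\eop

\textbf{Proof of Lemma \ref{LEM05}:} The function $\Phi:=\Phi_{x,p}$ is convex, by joint convexity of $F_\mu(y)$. It is finite, since by (\ref{EQ03}) the measure $(1-\eta)\delta_x+\eta\mu_0$ is feasible for small $\eta>0$. So it is locally Lipschitz.

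For $\xi\neq x$, let
\[
P_\xi(\tau)=F^{x\xi}_\tau(\phi(x)),\qquad Q_\xi(\tau)=F^{x\xi}_\tau(\phi(\xi)).
\]
The function $P_\xi$ is convex, lower semicontinuous, and finite on $[0,1)$. By (U), its only minimizer is $0$, and by (b), $P_\xi(1)=+\infty$. It therefore increases strictly and continuously from $\rho(x)$ to $+\infty$. In the same way, $Q_\xi$ decreases strictly from $+\infty$ to $\rho(\xi)$. This proves existence and uniqueness of $\nu$. Its weight $\tau(\xi)$ at $\xi$ lies in $(0,1)$, and (\ref{EQ03}) gives
\begin{equation}\label{EQ10}
\tau(\xi)\geq1-\rho(x)/p.
\end{equation}

(i) Let $\mu$ be feasible, and take $\tau$ from Lemma \ref{LEM02}. Then $P_\xi(\tau)\leq p$, so $\tau\leq\tau(\xi)$, and
\[
F_\mu(\phi(\xi))\geq Q_\xi(\tau)\geq Q_\xi(\tau(\xi)).
\]
As $\nu$ is feasible, we get $\Phi(\phi(\xi))=F_\nu(\phi(\xi))$.

Now let $\xi$ and $\xi+t$ range over a compact interval $J_1\subset J\setminus\{x\}$, and put $y_t=\phi(\xi)+t\phi'(\xi)$. By (C1), (\ref{EQ03}) and (\ref{EQ10}), the quantities $F_\nu(\phi(\xi))$ and $F_\nu(\phi'(\xi))$ are bounded on $J_1$. We have $\Phi(y_t)\leq F_\nu(y_t)$, with equality at $t=0$. By convexity,
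\[
\Phi(y_t)\geq2\Phi(y_0)-\Phi(y_{-t})\geq2F_\nu(y_0)-F_\nu(y_{-t})=F_\nu(y_t)-2t^2F_\nu(\phi'(\xi)).
\]
Since $|\phi(\xi+t)-y_t|\leq Ct^2$ and $\Phi$ is locally Lipschitz, we obtain, uniformly on $J_1$,
\begin{equation}\label{EQ11}
\left|\Phi(\phi(\xi+t))-F_\nu(y_t)\right|\leq Ct^2.
\end{equation}
This gives the formula for the derivative.

(ii) Let $E(\xi)=F_{\nu(x,\xi,p)}(\phi'(x))$, which is finite by (C1). The function $\Phi(\phi(\xi))-\rho(\xi)$ is continuous, and it is positive because $\tau(\xi)<1$. Let $c>0$ be its minimum on $J_1$.

Take $\xi,\xi'\in J_1$ with $t=\xi'-\xi$ small and nonzero, and let $\nu=\nu(x,\xi,p)$. We modify $\nu$ in two steps. First, let $\nu_1=(1-t^2)\nu+t^2\mu_0$. By (\ref{EQ03}) and (\ref{EQ11}),
\[
F_{\nu_1}(\phi(\xi'))\leq\frac{F_\nu(y_t)}{1-t^2}+\frac{F_{\mu_0}(\phi(\xi')-y_t)}{t^2}\leq\Phi(\phi(\xi'))+C_1t^2,
\]
with $C_1>0$ uniform on $J_1$. Second, let $\nu_2=(1-\eta)\nu_1+\eta\delta_{\xi'}$ with $\eta=C_1t^2/c$. By convexity in the measure,
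\[
F_{\nu_2}(\phi(\xi'))\leq\Phi(\phi(\xi'))+C_1t^2-\eta c=\Phi(\phi(\xi'))=Q_{\xi'}(\tau(\xi')).
\]
On the other hand, (\ref{EQ03}) gives $F_{\nu_2}(\phi'(x))\leq(1+Ct^2)E(\xi)$.

Apply Lemma \ref{LEM02} to $\nu_2$ and the pair $(x,\xi')$. The resulting $\tau$ satisfies $Q_{\xi'}(\tau)\leq Q_{\xi'}(\tau(\xi'))$, so $\tau\geq\tau(\xi')$. The function $\sigma\mapsto F^{x\xi'}_\sigma(\phi'(x))$ is convex and, by (C1), minimal at $0$. It is therefore nondecreasing, and
\[
E(\xi')\leq F^{x\xi'}_\tau(\phi'(x))\leq F_{\nu_2}(\phi'(x))\leq(1+Ct^2)E(\xi).
\]
Finally, join any two points $\xi,\xi'$ of $J_1$ by $k$ equal steps and let $k\to\infty$. This gives $E(\xi')\leq E(\xi)$, and by symmetry $E$ is constant on $J_1$.
\eop

\textbf{Proof of Lemma \ref{LEM06}:} Choose $x_0<\xi<\xi^*$ in $J$, and put $p^*=\rho(\xi)+1$. The set
\[
\left\{(x,\tau)\in[x_0,\xi]\times[0,1]:F^{x\xi^*}_\tau(\phi(x))\leq p^*\right\}
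\]
is compact by lower semicontinuity. By (b), it contains no point with $\tau=1$. So $\tau\leq\tau^*$ on this set, for some $\tau^*<1$.

Let $x\in[x_0,\xi)$, and let $\nu$ be a measure on $\{x,\xi\}$ with positive weights and $p:=F_\nu(\phi(x))\leq p^*$. By (U), $p>\rho(x)$, so $\nu=\nu(x,\xi,p)$. Lemma \ref{LEM05}(ii), followed by (C1) and (\ref{EQ03}), gives
\begin{equation}\label{EQ12}
F_\nu(\phi'(x))=F_{\nu(x,\xi^*,p)}(\phi'(x))\leq\frac{F_*(\phi'(x))}{1-\tau^*}\leq C_2,
\end{equation}
where $C_2$ does not depend on $x$ or $\nu$.

Now we exchange the roles of the two points. For $q>\rho(\xi)$, let $f_q(x)=\Phi_{\xi,q}(\phi(x))$. This function is continuous, and $f_q(\xi)=\rho(\xi)$. By Lemma \ref{LEM05}(i), for $x\in[x_0,\xi)$,
\[
f_q(x)=F_\nu(\phi(x)),\qquad f_q'(x)=2F_\nu(\phi(x),\phi'(x)),\qquad\nu=\nu(\xi,x,q).
\]
By (\ref{EQ12}) and the Cauchy--Schwarz inequality, $|f_q'(x)|\leq B:=2\sqrt{C_2p^*}$ at every such $x$ where $f_q(x)\leq p^*$. The constant $B$ does not depend on $q$.

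Fix $x_1\in[x_0,\xi)$ with $B(\xi-x_1)<1$. Then $f_q(x_1)\leq p^*$ for every $q$. Indeed, otherwise there would be a largest $x\in(x_1,\xi)$ with $f_q(x)=p^*$, and the mean value theorem on $[x,\xi]$ would give $1\leq B(\xi-x)<1$.

Thus, for every $q>\rho(\xi)$, some measure $\mu_q$ satisfies $F_{\mu_q}(\phi(\xi))\leq q$ and $F_{\mu_q}(\phi(x_1))\leq p^*$. Let $q\downarrow\rho(\xi)$ and take a limit point $\mu$. By lower semicontinuity, $\mu$ is optimal for $\phi(\xi)$, and $F_\mu(\phi(x_1))\leq p^*$. By (U), $\mu=\delta_\xi$. Hence $\phi(x_1)\in\V_\xi$, against (b).
\eop

\textbf{Proof of Theorem \ref{THM02}:} Suppose that the statement is false, and consider any system (\ref{EQ01}) with three poles in $J$. The stated property fails for each $\varepsilon=1/k$. This gives $\lambda_k\to0$, $y_k\to y$, and optimal measures $\mu_k$ whose limit points are concentrated on the three poles. By (\ref{EQ04}), these limit points are optimal for $y$. So every such system has an optimal measure concentrated on its poles.

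Every vector in the span of $\phi(x),\phi'(x),\phi''(x)$ is a limit, as $t\to0$, of combinations of $\phi(x),\phi(x+t),\phi(x+2t)$. Likewise, every vector in $\mathcal{L}(x,\xi)$ is a limit of combinations of $\phi(x),\phi(x+t),\phi(\xi)$. After a small perturbation, all coefficients can be taken to be nonzero. Using (\ref{EQ04}) again, we obtain (C1) and (C2). Lemmas \ref{LEM03}, \ref{LEM04} and \ref{LEM06} now give a contradiction.

Finally, a family that captures three modes would satisfy (U) on the interior of $\Omega$. The case $\lambda=0$, $\tilde y=y$ of the statement just proved shows that no such family exists.
\eop

\end{document}
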